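# Priority Sampling Through the Discarded Flows

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Priority sampling retains exactly $m$ of $n$ flow records, $1\le m<n$, by ranking their positive sizes after division by independent uniform random numbers. Duffield, Lund and Thorup proved that it estimates the usage of every traffic class without bias. The simplest earlier proofs known to us rest on a lemma that matches the sampling threshold with an order statistic of a reduced population.**

**This paper proves the theorem without that lemma. We write the estimator as a sum over the possible sets of discarded flows and average over one variable. The same computation handles products of up to $m$ distinct estimators. The saving is one step in an argument that was already short.**

**The discarded flows give a larger saving for the variance. We show that the estimator variances add up to the expected sum of squares of the discarded priorities. This yields a short proof of Szegedy's theorem for arbitrary positive sizes: for $1\le k\le n-2$, priority sampling with $k+1$ slots has no more total variance than threshold sampling with $k$ expected samples.**

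## I. Introduction

### A. Background

A network operator who cannot store every flow record still needs to estimate the bytes used by traffic classes that may be defined only later. *Threshold sampling* [3] fixes a number $t$, keeps a flow of size $x$ with probability $\min\{1,x/t\}$, and reports a kept flow as having size $\max\{x,t\}$. It is unbiased, but the number of records kept is random.

Duffield, Lund and Thorup [1] obtained a hard limit on that number by letting the data set the threshold. Their scheme is now called *priority sampling*. Their main result, Theorem 1 of [1], is that the estimates remain unbiased even though the threshold depends on the flows being sampled.

### B. Motivation

The proof in [1] factorizes a joint distribution involving order statistics of non-identical random variables. The same authors later gave a much simpler proof [2], which is the simplest earlier one known to us and is our benchmark. It has three steps:

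1. Remove flow $i$ and introduce the $m^{\text{th}}$ largest priority $\tau$ among the remaining flows.
2. Prove a lemma: flow $i$ is selected exactly when its priority exceeds $\tau$, and in that event the true threshold equals $\tau$.
3. Condition on $\tau$ and use the unbiasedness of threshold sampling.

The first two steps compare ranks in two different populations. We show that this comparison can be omitted.

### C. Contribution and Outline

Section II proves the main theorem of [1] at full strength. The first two steps above are replaced by a formula that restates the sampling rule. The only combinatorial fact used is that a finite set of at least $d$ distinct numbers has exactly one subset consisting of its $d$ smallest members.

The gain should not be overstated. Our proof has one lemma fewer than that of [2], but it is of similar length, and it relies on the same fixed-threshold calculation.

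Section III extends the proof to continuous priority distributions with everywhere positive tails. Section IV expresses the total variance through the discarded priorities. Section V uses that expression to prove Szegedy's optimality theorem [4], which the simplified analysis of Daliri et al. [5, Appendix B] explicitly does not recover. It also derives the variance bound conjectured in [1].

Related work is discussed in Section VI, and Section VII concludes. Theorem 1 is proved where it is stated, and the remaining proofs are in Section VIII. No proof relies on a result from the papers cited.

## II. Sampling & Unbiased Estimation

### A. The Sampling Rule

Flows $i\in I=\{1,\dots,n\}$ have fixed sizes $x_i>0$ and keys $c_i$. The usage of key $c$ is $X(c)=\sum_{i:\,c_i=c}x_i$. Let $1\le m<n$, and let $d=n-m$ be the number of flows to be discarded.

Draw independent $\omega_i$, uniform on $(0,1]$, and give flow $i$ the *priority* $z_i=x_i/\omega_i$. Ties have probability zero and are ignored. Order the priorities as $z_{[1]}>\dots>z_{[n]}$, and let $x_{[j]}$ and $c_{[j]}$ be the size and key belonging to $z_{[j]}$.

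The $m$ flows of highest priority are selected. The threshold $z'=z_{[m+1]}$ is the highest discarded priority. With $\chi_i$ the indicator that flow $i$ is selected, its estimated size is

$$\widehat x_i=\chi_i\max\{x_i,z'\}. \tag{1}$$

The corresponding estimator for a fixed threshold $t>0$ is

$$Y_i(t)=\mathbf 1\{z_i>t\}\max\{x_i,t\}.$$

Since $\mathsf P[z_i>t]=p_t(x_i):=\min\{1,x_i/t\}=x_i/\max\{x_i,t\}$, we have

$$\mathsf E[Y_i(t)]=x_i\qquad\text{for every fixed } t>0. \tag{2}$$

### B. Unbiasedness

**Theorem 1** ([1, Theorem 1]). *Let $1\le m<n$.*

*(i) $\mathsf E[\widehat x_i]=x_i$ for every $i\in I$.*

*(ii) For every key $c$, an unbiased estimator of $X(c)$ is*

$$\widehat X(c)=\sum_{i:\,c_i=c}\widehat x_i=\sum_{j=1}^m\mathbf 1\{c_{[j]}=c\}\max\{x_{[j]},z'\}. \tag{3}$$

PROOF OF THEOREM 1: For a set $D$ of $d$ flows, put $t_D=\max_{j\in D}z_j$. The discarded set is $D$ exactly when every priority outside $D$ exceeds $t_D$, and then $z'=t_D$. Summing over the $d$-subsets $D$ of $I\setminus\{i\}$ therefore gives

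$$\widehat x_i=\sum_{D}\;Y_i(t_D)\prod_{j\notin D\cup\{i\}}\mathbf 1\{z_j>t_D\}. \tag{4}$$

Average over $z_i$ with the other priorities fixed. Neither $t_D$ nor the product involves $z_i$, so by (2) each $Y_i(t_D)$ becomes $x_i$. The products sum to $1$, because exactly one $d$-subset of $I\setminus\{i\}$ lies below all the rest of that set. This proves (i). Part (ii) follows by addition. ∎

*Remarks:*

- The case $m=1$ is included. The sum then has the single term $D=I\setminus\{i\}$, with an empty product.
- Flows of size zero could also be allowed. If more than $m$ flows have positive size, the zero flows are always discarded and affect nothing. Otherwise $z'=0$ and all estimates are exact.
- For the one set $D$ whose product is nonzero, $t_D$ is the statistic $\tau$ of [2]. This is how the two proofs are related. The proof above never needs to identify that value or compare it with $z'$.

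Nothing in the argument depends on singling out only one flow. For $J\subseteq I$ with $\#J\le m$, let $\tau_J$ be the $d^{\text{th}}$ smallest priority outside $J$. The next statement corresponds to parts (ii) and (iii) of [1, Theorem 2].

**Theorem 2.** *Let $J\subseteq I$ with $\#J\le m$.*

*(i) For every measurable $h\ge0$,*

$$\mathsf E\Big[h(z')\prod_{i\in J}\chi_i\Big]=\mathsf E\Big[h(\tau_J)\prod_{i\in J}p_{\tau_J}(x_i)\Big]. \tag{5}$$

*(ii) $\mathsf E\big[\prod_{i\in J}\widehat x_i\big]=\prod_{i\in J}x_i$.*

## III. General Probability Functions

The form $z_i=x_i/\omega_i$ entered the proof of Theorem 1 only through (2). Suppose instead that the $z_i$ are independent with continuous distribution functions, and that $P_i(t)=\mathsf P[z_i>t]$ is positive for every real $t$. Put

$$Y_i(t)=\frac{x_i\mathbf 1\{z_i>t\}}{P_i(t)},\qquad \widehat x_i=\frac{\chi_i\,x_i}{P_i(z')}.$$

Then (2) holds for all real $t$, and (4) holds as written, so $\widehat x_i$ is again unbiased. This covers both examples in Section III of [1]. The rest of the paper returns to $z_i=x_i/\omega_i$.

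## IV. Variance and its Estimation

Write $u^+=\max\{u,0\}$ and $\tau_i=\tau_{\{i\}}$. Thus $\tau_i$ is the $m^{\text{th}}$ largest priority among the flows other than $i$. The *total variance* with $m$ slots is $V(m)=\sum_i\mathsf{Var}(\widehat x_i)$.

**Theorem 3.** *Let $1\le m<n$. In (i) and (ii) the value $+\infty$ is allowed.*

*(i) For each flow $i$,*

$$\mathsf{Var}(\widehat x_i)=\mathsf E\big[x_i(\tau_i-x_i)^+\big]=\mathsf E\big[\chi_i\,z'(z'-x_i)^+\big]. \tag{6}$$

*(ii) $\mathsf{Var}(\widehat x_i)=\mathsf E[(1-\chi_i)z_i^2]$, and consequently*

$$V(m)=\mathsf E\Big[\sum_{j=m+1}^{n}z_{[j]}^2\Big]. \tag{7}$$

*(iii) If $m\ge2$, the variances are finite and $\mathsf{Cov}(\widehat x_i,\widehat x_j)=0$ for $i\ne j$.*

Parts (i) and (iii) recover the variance formula, the variance estimator and the vanishing covariances of [1, Theorems 4 and 5].

Part (ii) says that each discarded flow is charged the square of its priority. Adding flows to a population can only lower its $d$ smallest priorities. So (7) has an immediate consequence: *adding flows, together with one slot for each, never increases the total variance.*

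## V. Properties of the Variance

### A. The Fixed Threshold

Let $k$ be an integer with $1\le k<n$. The function $t\mapsto\sum_ip_t(x_i)$ is continuous. It equals $n$ for $t\le\min_i x_i$ and then decreases strictly to $0$. Hence there is a unique $z_*=z_*(k)$ with

$$\sum_{i\in I}p_{z_*}(x_i)=k. \tag{8}$$

Threshold sampling at $z_*$ takes $k$ samples on average. Its total variance is

$$V_*(k)=\sum_i\mathsf{Var}\,Y_i(z_*)=\sum_ix_i(z_*-x_i)^+. \tag{9}$$

This is the natural standard of comparison, since threshold sampling minimizes total variance among unbiased schemes with that expected sample size [2], [3].

### B. One Extra Slot Suffices

**Theorem 4** (Szegedy [4]). *For all positive sizes and all $1\le k\le n-2$,*

$$V(k+1)\le V_*(k).$$

The proof has two steps. Identity (7) lets us delete every flow of size at least $z_*$, along with its slot. Theorem 1, applied to the total size of the remaining flows, then gives the bound.

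### C. Bounds for a Single Flow

Write $\widehat x_i(m)$ to show the number of slots.

**Theorem 5.** *For $1\le k<n$ we have $\mathsf E[z_{[k+1]}]\le z_*(k)$. If $k<m<n$, then $\mathsf{Var}(\widehat x_i(m))\le x_i\,z_*(k)$ for every flow $i$.*

Conjecture 1 of [1] asks for this variance bound when $k\ge10$ and $m=k+\lceil2\sqrt k\rceil$. It also states an inequality between the two thresholds. That inequality cannot hold almost surely, because every $z_{[j]}$ is unbounded. Theorem 5 gives it in expectation.

## VI. Related Work

The selection rule appears in survey statistics as Ohlsson's sequential Poisson sampling [10]. The estimator and Theorem 1 are due to Duffield, Lund and Thorup [1]. Their leave-one-out proof [2] was extended to general rank distributions by Cohen and Kaplan [6], and to other adaptive thresholds by Ting [7]. It is also the proof used in [5] and, for products, in the recent paper [11]. The conclusions of Theorem 2 and Section III are known from these works.

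The ingredients of (4) have precedents. Cohen and Kaplan [6] condition on the selected set. Kool, van Hoof and Welling [8] also do so, and treat the threshold as the maximum over its complement in order to Rao–Blackwellize the estimator. Benjamini and Yekutieli [9], in bounding the false discovery rate, integrate out one variable and then collapse a sum over events determined by the others. Our proof applies that device to the discarded sets.

Theorem 4 was conjectured by Duffield, Lund and Thorup and proved by Szegedy [4]. As described in [5], his proof uses an explicit integral formula and several pages of calculation. Daliri et al. [5] give a short proof of the weaker bound $V(k+1)\le(\sum_ix_i)^2/k$ and of a refinement of it. They bound the mean threshold by using the unbiasedness of the estimated total. Lemma 1 below is their idea, applied to the small flows only and with the remainder term kept.

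We know of no earlier statement of (7), although we have not compared it with the integral formulas inside Szegedy's proof. We make no claim of novelty for the statement of Theorem 5.

## VII. Summary and Conclusions

Once the discarded set is specified, the threshold is a function of that set alone. Summing over the possible sets therefore reduces the main theorem of [1] directly to the fixed-threshold identity (2). This removes the one lemma in the standard proof, a modest simplification.

The discarded flows also determine the total variance, through (7). That identity reduces Szegedy's theorem to a comparison of smallest priorities and one further application of unbiasedness.

## VIII. Proofs of Theorems

All integrands below are nonnegative, so expectations may be taken in any order.

PROOF OF THEOREM 2: (i) Let $D$ range over the $d$-subsets of $I\setminus J$. Such subsets exist because $\#J\le m$. Put $B_D=\prod_{j\notin D\cup J}\mathbf 1\{z_j>t_D\}$. As in (4),

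$$h(z')\prod_{i\in J}\chi_i=\sum_D h(t_D)\,B_D\prod_{i\in J}\mathbf 1\{z_i>t_D\}.$$

Averaging over the $z_i$ with $i\in J$ turns the last product into $\prod_{i\in J}p_{t_D}(x_i)$. Exactly one $B_D$ is nonzero, and for that set $t_D=\tau_J$.

(ii) Take $h(t)=\prod_{i\in J}\max\{x_i,t\}$ in (i). ∎

PROOF OF THEOREM 3: (i) Apply (5) with $J=\{i\}$. The choice $h(t)=\max\{x_i,t\}^2$ gives

$$\mathsf E[\widehat x_i^{\,2}]=\mathsf E\big[x_i\max\{x_i,\tau_i\}\big]. \tag{10}$$

Subtracting $x_i^2$ gives the first equality in (6). The choice $h(t)=t(t-x_i)^+$ gives the second, since then $h(t)\,p_t(x_i)=x_i(t-x_i)^+$.

(ii) Flow $i$ is discarded exactly when fewer than $d$ priorities lie below $z_i$, that is, when $z_i<\tau_i$. The priority $z_i$ is independent of $\tau_i$ and has density $x_i/z^2$ on $[x_i,\infty)$. For fixed $t$,

$$\mathsf E\big[z_i^2\,\mathbf 1\{z_i<t\}\big]=\int_{x_i}^{\max\{x_i,t\}}z^2\,\frac{x_i}{z^2}\,dz=x_i(t-x_i)^+ .$$

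Substitute $t=\tau_i$, take expectations, and compare with (6). Summing over $i$ gives (7).

(iii) With $m-1\ge1$ slots, every selected flow has an estimate of at least $z_{[m]}$. Theorem 1 therefore gives $(m-1)\,\mathsf E[z_{[m]}]\le\sum_jx_j$. Since $\tau_i\le z_{[m]}$, the variance in (6) is finite. The covariances vanish by Theorem 2(ii) with $\#J=2$. ∎

**Lemma 1.** *Let $1\le k<n$, and put $L=\{i:x_i<z_*\}$ and $r=k-\#(I\setminus L)$. Then $r\ge1$, $\#L-r=n-k$, and $\sum_{i\in L}x_i=rz_*$. If $\sigma$ is the $(r+1)^{\text{st}}$ largest priority in $L$, then*

$$\mathsf E\Big[r\sigma+\sum_{i\in L}(x_i-\sigma)^+\Big]=rz_*. \tag{11}$$

PROOF OF LEMMA 1: The definition of $r$ gives $\#L-r=n-k>0$, and (8) gives $\sum_{i\in L}x_i=rz_*$. The set $L$ is nonempty, since otherwise the sum in (8) would be $n$. So the integer $r$ is positive.

Now sample $r$ flows from $L$ alone, so that the threshold is $\sigma$. A selected flow has estimate $\sigma+(x_i-\sigma)^+$. A discarded flow has $x_i\le z_i\le\sigma$, so $(x_i-\sigma)^+=0$. The bracket in (11) is therefore the estimated total size of $L$, and Theorem 1 applies. ∎

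PROOF OF THEOREM 4: Use the notation of Lemma 1, and let $V_L$ be the total variance when $r+1$ flows are sampled from $L$ alone. That sampling discards $n-k-1\ge1$ flows, as does sampling $k+1$ flows from $I$. For each $j\le\#L$, the $j^{\text{th}}$ smallest priority in $I$ is at most the $j^{\text{th}}$ smallest in $L$. Hence (7) gives $V(k+1)\le V_L$.

Apply (10) to the sampling from $L$. There $\tau_i$ is the $(r+1)^{\text{st}}$ largest priority in $L\setminus\{i\}$, so $\tau_i\le\sigma$. Thus

$$
\begin{aligned}
V_L+\sum_{i\in L}x_i^2
&\le\mathsf E\Big[\sum_{i\in L}x_i\max\{x_i,\sigma\}\Big]\\
&=\mathsf E\Big[rz_*\sigma+\sum_{i\in L}x_i(x_i-\sigma)^+\Big]\\
&\le z_*\,\mathsf E\Big[r\sigma+\sum_{i\in L}(x_i-\sigma)^+\Big]
=z_*\sum_{i\in L}x_i .
\end{aligned}
$$

The last line uses $x_i<z_*$ on $L$, followed by (11) and $rz_*=\sum_{i\in L}x_i$. Therefore

$$V(k+1)\le V_L\le\sum_{i\in L}x_i(z_*-x_i)=V_*(k).\qquad∎$$

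PROOF OF THEOREM 5: The $(n-k)^{\text{th}}$ smallest priority is $z_{[k+1]}$ in $I$ and is $\sigma$ in $L$. Hence $z_{[k+1]}\le\sigma$, and (11) gives $\mathsf E[\sigma]\le z_*$. With $m>k$ slots we have $\tau_i\le z_{[m]}\le z_{[k+1]}$. So (6) gives $\mathsf{Var}(\widehat x_i(m))\le x_i\,\mathsf E[\tau_i]\le x_iz_*$. ∎
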